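# Minimax Nonparametric Matrix Response Regression under Dependent Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Image sequences are often modeled as a smooth, low-rank matrix function observed with noise. Hu, Pan, Kong and Shen bounded the risk of a nuclear norm estimator in this model when the noise pixels are independent and Gaussian. We determine the pointwise minimax risk, up to constants, when the noise is only required to have bounded covariance. The pixels may be heavy-tailed and dependent, and the $p\times q$ images may be doubly exponentially large in the sample size. The rate is attained by a cascade of singular value decompositions. It equals the Gaussian rate once the optimal smoothing window contains $\log\log(pq)$ images. In general, for smoothness $\alpha$ and $s$ covariates, the largest possible loss relative to Gaussian noise is exactly of order $\{\log\log(pq)\}^{2\alpha/s}$. We also obtain adaptation to the rank and the smoothness, and rank consistency under weaker growth conditions.

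## 1. Introduction

### 1.1 Motivation

Calcium imaging videos and dynamic connectivity matrices consist of large noisy matrices whose mean varies smoothly with time or other covariates. Hu et al. (2021) modeled such data by $\mathbb E(Y_i\mid X_i)=g(X_i)$, where $g(x)$ is a $p\times q$ matrix of rank $r$ with $\alpha$-smooth entries and $x\in\mathbb R^s$. They estimated $g(x)$ by soft-thresholding the singular values of the Nadaraya–Watson average. For growing dimensions, their main theorem gives, with probability tending to one,

$$
\|\hat g(x)-g(x)\|_F^2\le Cpqr\left\{n^{-2\alpha/(2\alpha+s)}\vee(\log n/n)^{\alpha/s}\right\}.\tag{1}
$$

The theorem requires $p\vee q=o(n^{\alpha/(2\alpha+s)})$ and independent, identically distributed (i.i.d.) noise pixels. Its proof takes the pixels to be Gaussian.

These conditions are restrictive. Neighboring pixels are correlated, artifacts produce heavy tails, and the image side may be comparable to the number of frames. Moreover, (1) shows no benefit from low rank. We therefore ask how accurately $g(x)$ can be estimated when nothing is known about the noise beyond a bound on its covariance.

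### 1.2 Challenges and contributions

The first difficulty is that thresholding relies on a small spectral norm of the noise, which second moments do not provide. Suppose that $g=0$ and that the pixels are independent, equal to $\pm\sigma\epsilon^{-1/2}$ with probability $\epsilon/2$ each and to zero otherwise. Fix the design. Soft-thresholding an average $Z$ at a fixed level $\tau$ leaves a squared norm of at least $\|Z\|_F^2-2\tau\|Z\|_*$, and $\mathbb E\|Z\|_*\to0$ as $\epsilon\to0$. In the worst case the penalty thus removes none of the variance. The second difficulty is that the optimal window may contain only a few images, each with a different mean.

There is related work on both smooth and robust matrix estimation. Zhou (2019) obtained rates optimal up to a logarithm for smooth low-rank functions with low-rank derivatives, observed through bounded noisy entries; Chen, Yang and Yao (2023) treated dynamic trace regression with sub-exponential noise, also with a logarithmic factor. The form of the Gaussian rate below is familiar from these papers. Under second moments, Minsker (2018) estimated a matrix mean at the cost of a logarithm of the dimension, and Li and Wang (2023) applied his method to linear regression with matrix responses. Catoni and Giulini (2017) avoided the logarithm with bounds that involve the size of the mean. Depersin (2020) avoided it for low-rank matrices by using at least of order $r(p+q)$ blocks of observations. Li and Neykov (2026) characterized finite-variance regression with scalar responses. None of these results determines the risk when a window holds few images relative to their size.

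We make three contributions. First, we construct an estimator whose risk is minimax up to constants under bounded noise covariance. In the range of (1), our bound is

$$
Cpq\left\{\frac{r}{n(p\wedge q)}\right\}^{2\alpha/(2\alpha+s)},\tag{2}
$$

which improves (1) by at least a factor of order $r^{s/(2\alpha+s)}(p\wedge q)^{2\alpha/(2\alpha+s)}$. Second, for larger images we identify a new term in the risk, which decays doubly exponentially in the number of images in the window, and prove that it is unavoidable. Third, we select the single tuning parameter from the data and deduce rank consistency.

## 2. Method

### 2.1 Model

We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^s\times\mathbb R^{p\times q}$, $1\le i\le n$, with

$$
Y_i=g(X_i)+E_i,\qquad \mathbb E(E_i\mid X_i)=0.
$$

The target is $g(x)$ at a given $x\in[0,1]^s$, possibly on the boundary. Throughout,

$$
d=\sqrt{pq},\qquad \Lambda=\lceil\log_2\log_2(4pq)\rceil .
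$$

Our building block is a local polynomial estimator of fixed degree $\ell$ (see Tsybakov, 2009), which we call a *pilot*. Let the vector $U$ list an orthonormal basis of the polynomials of degree at most $\ell$ in $L^2([0,1]^s)$, and let $u_*=\max_{z\in[0,1]^s}\|U(z)\|^2\ge1$. For $0<h\le1$, define

$$
I_h=(1-h)x+h[0,1]^s,\qquad U_h(y)=U\left(\frac{y-(1-h)x}{h}\right)1(y\in I_h).
$$

Take a group of $m$ observations and a parameter $1\le\nu\le m$. Put $\Gamma_h=\sum_iU_h(X_i)U_h(X_i)^T$, summing over the group. Let $\hat h$ be the smallest $h\in\{1,1/2,1/4,\dots\}$ with $\lambda_{\min}(\Gamma_h)\ge\nu$. The pilot is

$$
Z=\sum_iw_iY_i,\qquad w_i=U(x)^T\Gamma_{\hat h}^{-1}U_{\hat h}(X_i).
$$

If no $h$ qualifies, we use $w_i=1/m$.

Below, projectors are orthogonal, and singular vectors with singular value zero are never selected.

**Algorithm 1.**

**Input:** the data, with $n\ge34\Lambda$; the point $x$; an integer $1\le N\le n$.

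**Step 1:** Set $K=2(N\wedge\Lambda)$. From disjoint groups fixed in advance, compute pilots $Z_1,\dots,Z_{2K-1}$ with group sizes and parameters

$$
n_j=\left\lfloor \frac n{12}\left\{j^{-3/2}+(jK)^{-1/2}\right\}\right\rfloor,\qquad \nu_j=n_j\wedge\lceil N/j^2\rceil .
$$

Compute pilots $Z'$ and $Z''$ from two further groups of size $\lfloor n/4\rfloor$, with parameter $N\wedge\lfloor n/4\rfloor$.

**Step 2:** For each $\rho\in\{2,4,\dots,2^{\lceil\log_2(2d)\rceil}\}$, set $m_k=\lceil d\rho^{-(3/2)^{k-1}}\rceil$ and construct projectors as follows. Let $P_{j,0}=I_p$ and $Q_{j,0}=I_q$ for all $j$, and let $P_{0,k}=0$ and $Q_{0,k}=0$ for $k\ge1$. For $j=1,\dots,2K-1$ and $k=1,\dots,K$:

- If $k\le j<2k$, obtain $P_{j,k}$ and $Q_{j,k}$ by adding to the ranges of $P_{j-1,k}$ and $Q_{j-1,k}$ the leading $m_k$ left and right singular vectors of $P_{j-1,k-1}Z_jQ_{j-1,k-1}$.
- Otherwise, set $P_{j,k}=P_{j-1,k}$ and $Q_{j,k}=Q_{j-1,k}$.

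**Step 3:** Let $\mathcal S$ be the linear span of the matrices $P_{2K-1,k}Z'Q_{2K-1,k}$ over all $\rho$ and $0\le k\le K$.

**Output:** the Frobenius projection $\hat g_N(x)=\Pi_{\mathcal S}Z''$.

The groups exist because $\sum_jn_j\le n/2$, and $n\ge34\Lambda$ ensures $n_j\ge1$.

The integer $N$ acts as the number of images in the window. Restricting a fresh pilot to $m$-dimensional row and column spaces leaves noise energy proportional to $m^2$, so the dimensions can fall doubly exponentially. Feeding level $k$ with $k$ different pilots prevents the smoothing bias from accumulating over the levels. The use of fresh data at each spectral step is familiar from the noisy power method (Hardt and Price, 2014), and the final projection is linear aggregation (Nemirovski, 2000).

### 2.2 Selection of the tuning parameter

To select $N$, we apply the comparison rule of Goldenshluger and Lepski (2011) within a space of small dimension. The rule uses the noise bound $\sigma$ of Assumption 3 below.

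Let $\mathcal N=\{1,2,4,\dots\}\cap[1,\lfloor n/2\rfloor]$. Compute $\hat g_N(x)$, $N\in\mathcal N$, from the first $\lfloor n/2\rfloor$ observations, and let $\mathcal T$ be their span. From the next $\lfloor n/2\rfloor$ observations, compute the pilot with $\nu=N$, and let $\zeta_N$ be its projection on $\mathcal T$. Define

$$
t_N^2=\frac{u_*\sigma^2(p+q)}N,\qquad A_N=\max_{N'\in\mathcal N,\,N'\le N}\left(\|\zeta_N-\zeta_{N'}\|_F-2t_{N'}\right)_+ .
$$

The selected estimator is $\tilde g(x)=\zeta_{\hat N}$, where $\hat N$ minimizes $A_N+2t_N$ over $\mathcal N$.

## 3. Theory

Fix $\alpha>0$, an integer $\ell\ge\lceil\alpha\rceil-1$, and constants $0<c_f\le1\le C_f$. Write $\gamma=2\alpha/s$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha,s,\ell,c_f,C_f$. The parameters $L\ge0$, $\sigma>0$ and $1\le r\le p\wedge q$ are arbitrary.

**Assumption 1.** The rank of $g(x)$ is at most $r$. There is a matrix $\pi_x$ of polynomials of degree at most $\ell$ such that, for all $y\in[0,1]^s$,

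$$
\|g(y)-\pi_x(y)\|_F\le Ld\|y-x\|_\infty^\alpha,\qquad \|g(y)-g(x)\|_F\le Ld.
$$

**Assumption 2.** The density of $X_i$ lies between $c_f$ and $C_f$ on $[0,1]^s$.

**Assumption 3.** Almost surely, $\mathrm{Cov}\{\mathrm{vec}(E_i)\mid X_i\}\preceq\sigma^2I_{pq}$.

Assumption 1 asks for smoothness in mean square over the pixels. It follows from the entrywise condition of Hu et al. (2021), and it places no restriction on the size, eigengaps or coherence of $g(x)$. Assumption 2 is their design condition on the unit cube. Assumption 3 replaces independence and normality of the pixels. For example, the spatial covariance $0.5^{|j-j'|+|k-k'|}$ satisfies it with $\sigma^2=9$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3, and let

$$
\mathcal R(\mathcal P)=\inf_{\hat g}\sup_{\mathcal P}\mathbb E\|\hat g(x)-g(x)\|_F^2 .
$$

Define

$$
b(N)=L^2pq\left(\frac Nn\right)^\gamma,\qquad v(N)=\frac{\sigma^2r}N\left\{p+q+d\left(\frac dr\right)^{2^{-N}}\right\},\qquad \Psi=\min_{1\le N\le n}\{b(N)+v(N)\},
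$$

where the minimum is over integers. All proofs are in the Supporting Information.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge34\Lambda$. For every $1\le N\le n$,*

$$
\mathbb E\|\hat g_N(x)-g(x)\|_F^2\le C\{b(N)+v(N)\}.
$$

**Theorem 2.** *If $n\ge34\Lambda$, then $\mathcal R(\mathcal P)\asymp\Psi$. The lower bound remains valid when the design is uniform and Assumption 1 is imposed at every point of $[0,1]^s$.*

For comparison, let $\mathcal P_0\subset\mathcal P$ consist of the laws with i.i.d. $N(0,\sigma^2)$ noise pixels, independent of $X_i$, for which the inequalities of Assumption 1 hold entrywise with $L$ in place of $Ld$. Put

$$
v_0(N)=\frac{\sigma^2r(p+q)}N,\qquad \Psi_0=\min_{1\le N\le n}\{b(N)+v_0(N)\}.
$$

**Corollary 1.** *If $n\ge34\Lambda$, then $\mathcal R(\mathcal P_0)\asymp\Psi_0$ and*

$$
\Psi_0\le\Psi\le2\Psi_0+b(\Lambda)\le3\Lambda^\gamma\Psi_0.
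$$

*The factor $\Lambda^\gamma$ is sharp. If $L=\sigma=r=1$ and $p=q=\lceil n^\gamma\rceil$, then as $n\to\infty$,*

$$
\mathcal R(\mathcal P_0)\asymp p,\qquad \mathcal R(\mathcal P)\asymp p(\log\log n)^{2\alpha/s}.
$$

Dependence and heavy tails therefore cost only a constant when the minimizer defining $\Psi_0$ is at least $\Lambda$. For $L=\sigma=1$, this minimizer has order $1\vee\{n^\gamma r/(p\wedge q)\}^{1/(1+\gamma)}$, and

$$
\Psi_0\asymp pq\left[n^{-2\alpha/s}+\left\{\frac r{n(p\wedge q)}\right\}^{2\alpha/(2\alpha+s)}\right].\tag{3}
$$

Under the growth condition of (1), the minimizer exceeds a positive power of $n$, and (2) follows.

The origin of the iterated logarithm is clearest when $g$ is constant.

**Theorem 3.** *If $L=0$, then for every $n\ge1$,*

$$
c\,4^{-n}\le\frac{\mathcal R(\mathcal P)}{\sigma^2r\{p+q+d(d/r)^{1/(2^n-1)}\}}\le54n.
$$

For a rank-one $p\times p$ mean and $\sigma=1$, the risks with one, two and three images are thus of orders $p^2$, $p^{4/3}$ and $p^{8/7}$. Under Gaussian noise all three are of order $p$.

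The last result concerns the estimator of Section 2.2, which does not use $r$, $L$ or $\alpha\in(0,\ell+1]$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $n\ge68\Lambda$. For each $\delta\in(0,1)$, with probability at least $1-\delta-(\log_2n)^2/(p+q)$,*

$$
\|\tilde g(x)-g(x)\|_F^2\le C\Psi/\delta .
$$

*Suppose also that $\Psi=o(\tau_n^2)$ and that every nonzero singular value of $g(x)$ exceeds $2\tau_n$. If $N$ attains $\Psi$, then with probability tending to one, the number of singular values of $\hat g_N(x)$ above $\tau_n$ equals $\mathrm{rank}\{g(x)\}$. The same holds for $\tilde g(x)$ if $(\log n)^2=o(p+q)$.*

Consider fixed $r,L,\sigma$, with $p\asymp q$ and nonzero singular values bounded away from zero. By (3) and Corollary 1, $p=o(n^{\alpha/(\alpha+s)})$ suffices for rank consistency. Case (C3) of Hu et al. (2021) requires at least $p^7=o(n^{2\alpha/(2\alpha+s)})$.

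## 4. Discussion

A covariance bound on the noise suffices to obtain the full benefit of low rank in nonparametric matrix regression, apart from an iterated logarithm that no estimator can avoid.

The results have some limitations. Different images are assumed independent, the rank at $x$ is exactly bounded, and the constants have not been optimized or studied numerically. The lower bound for the iterated logarithm uses mean-square smoothness and noise whose scale depends on the covariate. With entrywise smoothness and Assumption 3, our results place the minimax risk between $c\Psi_0$ and $C\Psi$, and we leave its order open where these differ. Temporal dependence and approximately low rank are natural next problems.

---

# Supporting Information

Section S1 collects two lemmas, which are used in Section S2 to prove the risk bound. Section S3 constructs the least favorable noise. Sections S4–S6 prove the remaining results. We write $G=g(x)$.

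## S1. Useful lemmas

We repeatedly use the following fact. If $W$ is centered with $\mathrm{Cov}\{\mathrm{vec}(W)\}\preceq\eta^2I$, its projection on a fixed $D$-dimensional space of matrices has expected squared norm at most $\eta^2D$.

We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $\Gamma$ be a sum of independent positive semidefinite $D\times D$ matrices of spectral norm at most $u_*$, and let $\mu=\lambda_{\min}(\mathbb E\Gamma)$. Then $\mathbb P\{\lambda_{\min}(\Gamma)\le\mu/2\}\le De^{-\mu/(8u_*)}$.

**Lemma 1.** *A pilot with group size $m$ and parameter $\nu$ has the form $Z=G+B+W$. The matrix $B$ depends only on the covariates, and*

$$
\mathbb E\|B\|_F^2\le CL^2d^2(\nu/m)^\gamma .
$$

*Given the covariates, $W$ is centered with covariance at most $(u_*\sigma^2/\nu)I$.*

*Proof.* Take $W=\sum_iw_iE_i$. When $\hat h$ exists, $\sum_iw_i^2=U(x)^T\Gamma_{\hat h}^{-1}U(x)\le u_*/\nu$. The same bound holds for $w_i=1/m$. This proves the claim about $W$.

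Let $m_h$ count the covariates of the group in $I_h$. On $\{\hat h=h\}$ the weights reproduce polynomials of degree $\ell$, and $\pi_x(x)=G$. The Cauchy–Schwarz inequality therefore gives

$$
\|B\|_F^2\le L^2d^2h^{2\alpha}u_*m_h/\nu .
$$

Put $h_0=\{2\nu/(c_fm)\}^{1/s}$ and $t=h/h_0$. Assumption 2 yields $\mathbb E\Gamma_h\succeq2\nu t^sI$ and $(\mathbb Em_h^2)^{1/2}\le C\nu(1+t^s)$. Hence

$$
\mathbb P\{\lambda_{\min}(\Gamma_h)<\nu\}\le Ce^{-ct^s},
$$

by the Chernoff inequality for $t\ge1$ and trivially for $t<1$. If $\hat h=h$, then $h/2$ does not qualify, so $\mathbb P(\hat h=h)\le Ce^{-ct^s}$ as well. Summing over dyadic $h$ and using Cauchy–Schwarz again,

$$
\mathbb E\{\|B\|_F^21(\hat h\text{ exists})\}\le CL^2d^2h_0^{2\alpha}\sum_ht^{2\alpha}(1+t^s)e^{-ct^s/2}\le CL^2d^2h_0^{2\alpha}.
$$

If no $h$ qualifies, then $\|B\|_F\le Ld$. This event has probability at most $C\exp(-ch_0^{-s})\le Ch_0^{2\alpha}$. ∎

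The next lemma bounds the signal lost in one reduction of dimension.

**Lemma 2.** *Let $Z=G+B+W$, where $\mathrm{rank}(G)\le r$, $B$ is fixed, and $W$ is centered with covariance at most $\eta^2I$. Let $P,Q$ be fixed projectors of ranks at most $p',q'$, and let $m\ge2r$. Let $P'\preceq P$ and $Q'\preceq Q$ be random projectors whose ranges contain the leading $m$ left and right singular vectors of $PZQ$. With $R=P-P'$ and $S=Q-Q'$,*

$$
\mathbb E\|PGQ-P'GQ'\|_F^2\le3\,\mathbb E(\|RB\|_F^2+\|BS\|_F^2)+\frac{12r}m(\|B\|_F^2+\eta^2p'q')+3\eta^2r(p'+q').
$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $PZQ$, extended by zeros. Since $PGQ$ has rank at most $r$, the Eckart–Young theorem gives

$$
(m+1-r)\lambda_{m+1}^2\le\sum_{i>r}\lambda_i^2\le\|P(B+W)Q\|_F^2 .
$$

Thus $\mathbb E\lambda_{m+1}^2\le2(\|B\|_F^2+\eta^2p'q')/m$.

Let $\Pi\preceq Q$ be the fixed projector on the row space of $PGQ$. Its rank is at most $r$, and

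$$
RGQ=R(PZQ)\Pi-RB\Pi-RPW\Pi .
$$

As $R$ annihilates the leading $m$ left singular vectors, $\|RPZQ\|_{\rm op}\le\lambda_{m+1}$. Therefore

$$
\|RGQ\|_F^2\le3\left(r\lambda_{m+1}^2+\|RB\|_F^2+\|PW\Pi\|_F^2\right),
$$

and $\mathbb E\|PW\Pi\|_F^2\le\eta^2p'r$. The transposed argument bounds $\|PGS\|_F^2$. Finally, $PGQ-P'GQ'=RGQ+P'GS$ is an orthogonal sum, and $\|P'GS\|_F\le\|PGS\|_F$. ∎

## S2. Proof of Theorem 1

*The pilots.* Write $Z_j=G+B_j+W_j$ as in Lemma 1. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, $N\le n$ and $K\le2N$,

$$
\frac1{\nu_j}\le\frac{25j^2}N,\qquad \frac{\nu_j}{n_j}\le\frac{1+N/j^2}{n_j}\le\frac{48N}n\left\{(j/K)^{1/2}+j^{-1/2}\right\}.
$$

Both $\sum_{j<2K}j^{-1}(j/K)^{\gamma/2}$ and $\sum_jj^{-1-\gamma/2}$ are bounded by a constant. Lemma 1 thus gives

$$
\max_j\mathbb E\|B_j\|_F^2+\sum_{j<2K}\frac{\mathbb E\|B_j\|_F^2}j\le Cb(N).\tag{4}
$$

Given the covariates, $W_j$ has covariance at most $(C\sigma^2j^2/N)I$. The pilots $Z'$ and $Z''$ have expected squared bias at most $Cb(N)$ and conditional covariance at most $(C\sigma^2/N)I$.

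*Choice of a candidate.* Put $y=(d/r)^{2^{-N}}\in[1,d]$, and fix the value $\rho\in(y,2y]$ of the grid. Write $\phi_k=(3/2)^{k-1}$ and $\mu_k=d\rho^{-\phi_k}$, so that

$$
\mu_k/\mu_{k+1}\ge\sqrt2,\qquad \mu_k^2/\mu_{k+1}=d\rho^{-\phi_k/2}.\tag{5}
$$

We have $\phi_{K+1}\ge2^{N\wedge\Lambda}$, $\rho^{2^N}\ge d/r$ and $\rho^{2^\Lambda}\ge4pq$. Hence $\mu_{K+1}\le r$.

Let $\kappa$ be the number of $k\ge1$ with $\mu_k\ge2r$. Then $\kappa\le K$ and $\mu_{\kappa+1}<2r$. For $1\le k\le\kappa$, the projectors at level $k$ have rank at most $km_k\le2k\mu_k$.

*The lost signal.* A vector added to level $k$ at time $j$ belongs to level $k-1$ at time $j-1$. Consequently,

$$
P_{j-1,k}\preceq P_{j,k}\preceq P_{j-1,k-1},
$$

and likewise for $Q$. The projector $R_{j,k}=P_{j-1,k-1}-P_{j,k}$ thus satisfies $R_{j,k}\preceq P_{j-1,k-1}-P_{j-1,k}$. Telescoping gives $\sum_kR_{j,k}\preceq I$. The same holds for $S_{j,k}=Q_{j-1,k-1}-Q_{j,k}$, so

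$$
\sum_k\left(\|R_{j,k}B_j\|_F^2+\|B_jS_{j,k}\|_F^2\right)\le2\|B_j\|_F^2.\tag{6}
$$

Let $\Delta_{j,k}=\|G-P_{j,k}GQ_{j,k}\|_F^2$. This quantity is nonincreasing in $j$ and vanishes for $k=0$. By the Pythagorean theorem,

$$
\delta_{j,k}:=\Delta_{j,k}-\Delta_{j-1,k-1}=\|P_{j-1,k-1}GQ_{j-1,k-1}-P_{j,k}GQ_{j,k}\|_F^2 .
$$

For $\theta\in[1,2)$, the integers $j_k=\lfloor\theta k\rfloor$ are strictly increasing. Hence $\Delta_{j_k,k}\le\Delta_{j_{k-1},k-1}+\delta_{j_k,k}$. If $\theta$ is uniform, then $j_k$ is uniform on $\{k,\dots,2k-1\}$. Summing over $k$ and averaging over $\theta$ gives

$$
\Delta_{2K-1,\kappa}\le\sum_{k=1}^\kappa\frac1k\sum_{j=k}^{2k-1}\delta_{j,k}.\tag{7}
$$

Apply Lemma 2 to each $\delta_{j,k}$, conditionally on all covariates and on $Z_1,\dots,Z_{j-1}$. Three kinds of terms appear in the expectation of (7).

The terms containing $R_{j,k}B_j$ or $B_jS_{j,k}$ total at most $Cb(N)$, by $1/k\le2/j$, (6) and (4).

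The terms $12r\|B_j\|_F^2/m_k$ total at most $Cb(N)$, by (4) and because (5) implies $\sum_{k\le\kappa}r/m_k\le2$.

The noise terms at level one are at most $C\sigma^2r(d\rho+p+q)/N$. At a level $k\ge2$, by (5), they are at most

$$
\frac{C\sigma^2rk^2}N\left(\frac{k^2\mu_{k-1}^2}{\mu_k}+k\mu_{k-1}\right)\le\frac{C\sigma^2rd}N\,k^42^{-\phi_{k-1}/2},
$$

which is summable in $k$. As $\rho\le2y$, we obtain $\mathbb E\Delta_{2K-1,\kappa}\le C\{b(N)+v(N)\}$.

*Aggregation.* Let $\check G=P_{2K-1,\kappa}Z'Q_{2K-1,\kappa}\in\mathcal S$. If $\kappa=0$, the product of the ranks of these two projectors is $d^2=d\rho\mu_1<2rd\rho$. If $\kappa\ge1$, it is at most

$$
4\kappa^2\mu_\kappa^2=4\kappa^2d\rho^{-\phi_\kappa/2}\mu_{\kappa+1}\le Crd.
$$

Since $Z'$ is independent of the projectors, $\mathbb E\|\check G-G\|_F^2\le C\{b(N)+v(N)\}$.

Finally, $Z''$ is independent of $\mathcal S$, and $\dim\mathcal S\le(2\Lambda+1)\lceil\log_2(2d)\rceil\le C(p+q)$. Therefore

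$$
\mathbb E\|\hat g_N(x)-G\|_F^2\le\mathbb E\|\check G-G\|_F^2+\mathbb E\|\Pi_{\mathcal S}(Z''-G)\|_F^2\le C\{b(N)+v(N)\}.\qquad∎
$$

## S3. Noise that imitates a low-rank signal

We construct noise with small covariance whose independent copies share singular vectors. After a random rotation, these vectors cannot be distinguished from those of the signal. Define

$$
T_k=2^{-k-10}\,d\,(d/r)^{1/(2^k-1)}.
$$

**Proposition 1.** *Let $k\ge1$ and $T_k\ge p\vee q$. There is a prior on the law of a $p\times q$ random matrix $F$ with the following properties. Under each law, $M=\mathbb EF$ has rank $r$, $\|M\|_F^2=r$, and $\mathrm{Cov}\{\mathrm{vec}(F)\}\preceq(2/T_k)I$. Every estimator of $M$ from $k$ independent copies of $F$ has Bayes risk at least $r/4$ in squared Frobenius norm.*

*Proof.* Since $p\vee q\le T_k\le2^{-11}pq/r$, we have $r\le2^{-11}(p\wedge q)$. Choose $T=2^t\in(T_k/2,T_k]$ with $t\ge0$ an integer, and let $\mathbb G=\mathbb F_2^t$.

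*The prior.* Form subsets $\mathcal A,\mathcal B\subset\mathbb G$ by including elements independently, with probabilities $p/(8T)$ and $q/(8T)$ respectively. Independently, draw orthogonal matrices $O_1\in O(p)$ and $O_2\in O(q)$ from Haar measure. These four objects index the law of $F$.

Suppose that $|\mathcal A|\le p-r$ and $|\mathcal B|\le q-r$. Identify $\mathcal A$ with a set of rows and $\mathcal B$ with a set of columns, avoiding the first $r$ of each. Draw $a$ uniformly from $\mathbb G$ and independent uniform signs $(\xi_z)_{z\in\mathbb G}$. Set

$$
W_{zz'}=\xi_z1(z+z'=a),\qquad z\in\mathcal A,\ z'\in\mathcal B,
$$

with all other entries zero. If either set is too large, put $W=0$.

Let $J=\sum_{l\le r}e_le_l'^T$, where $e_l$ and $e'_l$ are the standard basis vectors of $\mathbb R^p$ and $\mathbb R^q$. Define $F=O_1(J+W)O_2^T$. Given the four parameters, $W$ has centered, uncorrelated entries of variance at most $1/T$. Thus $M=O_1JO_2^T$, and the claims about the mean and covariance hold.

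*Shared singular vectors.* Let the $i$th copy $W_i$ be generated by $a_i$ and $(\xi_{i,z})$. Condition on $a_1,\dots,a_k$, and let $H$ be the span of the vectors $a_i+a_1$. Then $|H|\le2^{k-1}$. Call a coset $D$ of $H$ *good* if

$$
D\subset\mathcal A,\qquad D+a_1\subset\mathcal B,\qquad \xi_{i,z}=1\ \text{ for all } i\le k,\ z\in D.
$$

Distinct cosets are good independently, each with probability $\beta^{2|H|}$, where $\beta=d/(2^{3+k/2}T)<1$. The number of good cosets is therefore binomial, with mean at least

$$
2^{1-k}T\beta^{2^k}\ge r\,2^{1-k-(k+6)2^{k-1}+(k+10)(2^k-1)}\ge r\,2^{1-k+4(2^k-1)}\ge16r.
$$

Here we used $T\le T_k$ and $2^{k-1}\le2^k-1$.

By Chebyshev's inequality, there are fewer than $r$ good cosets with probability at most $16/225<1/7$. By Markov's inequality, each of $\mathcal A$ and $\mathcal B$ is too large with probability at most $1/7$. With probability at least $1/2$, both sets thus fit and there are $r$ good cosets $D_1,\dots,D_r$.

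On this event, let $u_l$ be the normalized indicator of the rows $D_l$, and $u'_l$ that of the columns $D_l+a_1$. Translation by any $a_i$ maps $D_l$ onto $D_l+a_1$. Hence

$$
W_iu'_l=u_l,\qquad W_i^Tu_l=u'_l\qquad(i\le k,\ l\le r).\tag{8}
$$

The families $\{e_l,u_l\}_{l\le r}$ and $\{e'_l,u'_l\}_{l\le r}$ are orthonormal.

*Indistinguishability.* Condition on everything except $O_1$ and $O_2$, and assume the event above. Let the orthogonal matrix $S_1$ exchange each $e_l$ with $u_l$ and fix the orthogonal complement of these vectors. Define $S_2$ in the same way from $e'_l$ and $u'_l$.

By (8), the matrix $W_i-\sum_lu_lu_l'^T$ has its column space orthogonal to all $e_l,u_l$ and its row space orthogonal to all $e'_l,u'_l$. Therefore

$$
S_1(J+W_i)S_2^T=J+W_i\qquad(i\le k).
$$

Replacing $(O_1,O_2)$ by $(O_1S_1,O_2S_2)$ thus preserves their distribution and all $k$ observations. It changes $M$ into $M'=O_1(\sum_lu_lu_l'^T)O_2^T$, and $\|M-M'\|_F^2=2r$. The conditional risk of any estimator $\hat M$ is consequently

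$$
\tfrac12\mathbb E\left(\|\hat M-M\|_F^2+\|\hat M-M'\|_F^2\right)\ge r/2 .
$$

Multiplying by the probability of the event completes the proof. ∎

## S4. Proofs of Theorem 2 and Corollary 1

The upper bound in Theorem 2 follows from Theorem 1. For the lower bound, take the uniform design.

Fix an infinitely differentiable $\varphi:\mathbb R^s\to[0,1]$ supported in $[-1,1]^s$, with $\varphi(0)=1$. For $1\le k\le n$, put

$$
h_k=\tfrac12\{k/(2n)\}^{1/s},\qquad \varphi_k(y)=\varphi\{(y-x)/h_k\}.
$$

By Taylor's theorem, there is a constant $c_0>0$ such that $g=\varphi_kM_0$ satisfies Assumption 1 at every point whenever $\mathrm{rank}(M_0)\le r$ and $\|M_0\|_F^2\le c_0b(k)$. The entrywise version holds if every squared entry of $M_0$ is at most $c_0b(k)/(pq)$. By Markov's inequality, with probability at least $1/2$, fewer than $k$ covariates lie in the support of $\varphi_k$.

*Gaussian noise.* We use Assouad's method (Tsybakov, 2009) with the repeated blocks of Koltchinskii, Lounici and Tsybakov (2011). Assume $p\ge q$ without loss of generality. Let $\omega$ be uniform on $\{-1,1\}^{p\times r}$, and let $M_\omega$ consist of $\lfloor q/r\rfloor$ copies of $\omega$ followed by zero columns. Take $g=\lambda\psi M_\omega$, where $\psi(x)=1$.

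Given the design, the sufficient statistics for the signs are independent $N(\eta\omega_{jl},1)$ variables, where

$$
\eta^2=\lambda^2\lfloor q/r\rfloor\sum_i\psi(X_i)^2/\sigma^2 .
$$

If $\eta\le1$, any estimator gets each sign wrong with probability at least $\mathbb P\{N(0,1)>1\}$. The conditional Bayes risk is then at least $c\lambda^2pq$. We make three choices:

- $\psi=\varphi_N$ and $\lambda^2pq=c_0b(N)\wedge(\sigma^2rp/N)$;
- $\psi=\varphi_1$ and $\lambda^2pq=c_0b(1)$;
- $\psi=1$ and $\lambda^2pq=\sigma^2rp/n$.

In each case $\eta\le1$ with probability at least $1/2$. Hence, for all $1\le N\le n$,

$$
\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P_0)\ge c\max\{b(N)\wedge v_0(N),\ b(1),\ v_0(n)\}.\tag{9}
$$

*Dependent noise.* We claim that, for all $1\le N\le n$,

$$
\mathcal R(\mathcal P)\ge c\{b(N)\wedge v(N)\}.\tag{10}
$$

Put $y=(d/r)^{2^{-N}}$. If $dy\le2^{11}(p+q)$, then $v(N)\le Cv_0(N)$ and (9) applies.

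Otherwise $y\ge2$. Let $k=\lceil N/2\rceil$. Since $N-k\ge k-1$,

$$
(d/r)^{1/(2^k-1)}\ge y^{2^{N-k}}\ge y^k\ge2^{k-1}y .
$$

It follows that $T_k\ge2^{-11}dy>p+q$, and so $v(N)\le C\sigma^2rT_k$. Take $F$ from Proposition 1, independent of $X$, and set

$$
Y=\lambda\varphi_k(X)F,\qquad \lambda^2=\{c_0b(k)/r\}\wedge(\sigma^2T_k/2).
$$

Every such law belongs to $\mathcal P$ and has $g(x)=\lambda M$. With probability at least $1/2$ over the design, the responses involve fewer than $k$ copies of $F$. Proposition 1 gives $\mathcal R(\mathcal P)\ge\lambda^2r/8$. As $b(k)\ge2^{-\gamma}b(N)$, this proves (10).

*Balancing the terms.* If $N\ge\Lambda$, then $(d/r)^{2^{-N}}\le2$. Since $2d\le p+q$,

$$
v(N)\le2v_0(N)\qquad(N\ge\Lambda).\tag{11}
$$

If $b(n)<v(n)$, then $\Psi\le4v_0(n)$ and (9) applies. Otherwise, let $N_0$ be the least $N$ with $b(N)\ge v(N)$. If $N_0=1$, then $\Psi\le2b(1)$ and (9) applies again. If $N_0>1$, then

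$$
\Psi\le2b(N_0)\le2^{1+\gamma}b(N_0-1)=2^{1+\gamma}\{b(N_0-1)\wedge v(N_0-1)\},
$$

and (10) applies. This proves Theorem 2. ∎

*Proof of Corollary 1.* The same balancing argument with $v_0$ shows that $\mathcal R(\mathcal P_0)\ge c\Psi_0$.

The matching upper bound is standard. Let $\hat G$ be a best rank-$r$ approximation of the pilot $Z=G+B+W$ with $m=n$ and $\nu=N$. Expanding $\|Z-\hat G\|_F^2\le\|Z-G\|_F^2$ gives

$$
\|\hat G-G\|_F\le2\|B\|_F+2\sqrt{2r}\,\|W\|_{\rm op}.
$$

A standard Gaussian $p\times q$ matrix has expected squared spectral norm at most $C(p+q)$. Lemma 1 therefore bounds the risk by $C\{b(N)+v_0(N)\}$.

Next, let $N$ attain $\Psi_0$. Evaluating $b+v$ at $N\vee\Lambda$ and using (11) gives $\Psi\le2\Psi_0+b(\Lambda)$. Also, $b(\Lambda)=\Lambda^\gamma b(1)\le\Lambda^\gamma\Psi_0$.

In the example, $b(N)\asymp pN^\gamma$, so $\Psi_0\asymp p$. If $N>\frac12\log_2\log_2p$, then $b(N)\ge cp\Lambda^\gamma$. For the remaining $N$, we have $v(N)\ge p\,2^{\sqrt{\log_2p}}/N\ge cp\Lambda^\gamma$. Hence $\Psi\asymp p\Lambda^\gamma$. ∎

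## S5. Proof of Theorem 3

Put $T=d(d/r)^{1/(2^n-1)}\ge d$ and $\mu_k=T(d/T)^{2^k}$. This sequence is nonincreasing, with

$$
\mu_0=d,\qquad \mu_n=r,\qquad \mu_{k-1}^2=T\mu_k.
$$

Start from $P_0=I_p$ and $Q_0=I_q$. For $1\le k<n$, let $P_k$ and $Q_k$ project on the leading $m_k=\lceil2\mu_k\rceil$ left and right singular vectors of $P_{k-1}Y_kQ_{k-1}$. Estimate $G$ by $P_{n-1}Y_nQ_{n-1}$.

Since $2r\le m_k\le3\mu_k$, the product of the ranks of $P_{k-1}$ and $Q_{k-1}$ is at most $9T\mu_k$. By Lemma 2 with $B=0$, each step loses at most $54\sigma^2rT+3\sigma^2r(p+q)$ in expected squared norm. These losses are orthogonal, and the variance from $Y_n$ is at most $9\sigma^2rT$. Summing proves the upper bound.

For the lower bound, (9) holds for every $n\ge1$ and gives $\mathcal R(\mathcal P)\ge c\sigma^2r(p+q)/n$. If $T_n\ge p\vee q$, Proposition 1 with $Y=\sigma(T_n/2)^{1/2}F$ also gives $\mathcal R(\mathcal P)\ge\sigma^2rT_n/8$. In either case,

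$$
\mathcal R(\mathcal P)\ge c\sigma^2r(p+q+T_n)/n .
$$

Since $T_n=2^{-n-10}T$ and $n\le2^n$, the result follows. ∎

## S6. Adaptation and rank consistency: proof of Theorem 4

Write the pilot defining $\zeta_N$ as $G+B_N+W_N$, and let $\beta_N=\max_{N'\in\mathcal N,\,N'\le N}\|B_{N'}\|_F$. Lemma 1 and a geometric sum give $\mathbb E\beta_N^2\le Cb(N)$.

The space $\mathcal T$ is independent of these pilots, and $\dim\mathcal T\le|\mathcal N|\le\log_2n$. By Markov's inequality and a union bound, the event

$$
\mathcal E=\{\|\Pi_{\mathcal T}W_N\|_F\le t_N\text{ for all }N\in\mathcal N\}
$$

has probability at least $1-(\log_2n)^2/(p+q)$.

On $\mathcal E$, we have $\|\zeta_N-\Pi_{\mathcal T}G\|_F\le\beta_N+t_N$, and hence $A_N\le2\beta_N$. By the definition of $\hat N$, for every $N\in\mathcal N$,

$$
\|\zeta_{\hat N}-\zeta_N\|_F\le A_{N\vee\hat N}+2t_{N\wedge\hat N}\le2(A_N+2t_N)\le4(\beta_N+t_N).
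$$

Since $\hat g_N(x)\in\mathcal T$, it follows that

$$
\|\tilde g(x)-G\|_F\le\|\hat g_N(x)-G\|_F+5(\beta_N+t_N).
$$

Theorem 1, applied to the first half of the sample, now gives

$$
\mathbb E\{\|\tilde g(x)-G\|_F^21_{\mathcal E}\}\le C\min_{N\in\mathcal N}\{b(N)+v(N)\}.
$$

This minimum is at most $C\Psi$. To see this, let $N^*$ attain $\Psi$. If $\mathcal N$ meets $[N^*,2N^*)$, use that element and the monotonicity of $v$. Otherwise, $\bar N=\max\mathcal N$ satisfies $N^*>\bar N\ge n/5\ge\Lambda$. Then $b(\bar N)\le b(N^*)$, and $v(\bar N)\le10v(N^*)$ by (11). Markov's inequality proves the first assertion.

Under the additional conditions, this bound and Theorem 1 show that the relevant estimator is within $\tau_n$ of $G$ in Frobenius norm, with probability tending to one. By Weyl's inequality, its first $\mathrm{rank}(G)$ singular values then exceed $\tau_n$, and the remaining ones do not. ∎
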